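\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Spectrally Sparse Signal Recovery with Prior Information: One Sample Saved per Nat}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many random time domain samples prior information can save when a length-$n$ superposition of $r$ off-grid sinusoids is reconstructed by convex programming. We propose a semidefinite program that correlates the lifted signal with the logarithm of a prior frequency distribution. It succeeds once the number of samples exceeds the description length of the frequencies under that distribution. We also prove a lower bound for every convex program, however it is designed from the prior. When the sinusoids are conditionally independent given the prior, the two bounds agree, including the leading constant: the optimal sample size is the posterior entropy of the frequencies in nats, up to a factor $1\pm\epsilon$ and an additive term of order $(r+\log n)\log(r+\log n)$. The prior therefore saves its mutual information. We also treat a reference signal that is a noisy copy of the desired one, with signal-to-noise ratio $\gamma/n$ per entry and per sinusoid. For $\log\log n\ll r\le n^{o(1)}$, the optimal sample size is then $r(\log n-\gamma)_++o(r\log n)$.
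\end{abstract}

\section{Introduction}

Magnetic resonance imaging, radar and wideband sampling all call for rebuilding a sum of a few sinusoids from a small part of its entries. Write $a_f=(e^{\ii2\pi kf})_{k=0}^{n-1}$. The desired signal is
$$x=\sum_{j=1}^r w_ja_{f_j}\in\C^n,$$
with frequencies $f_j\in[0,1)$ and nonzero complex amplitudes $w_j$. We observe its restriction $\cP_\Omega(x)$ to a multi-set $\Omega=\{k_1,\dots,k_m\}$. The indices are i.i.d., uniform on $\{0,\dots,n-1\}$, and independent of everything else.

An earlier frame, a neighbouring slice or a coarse reconstruction is often at hand. Zhang, Liu and Cui \cite{ZLC} bring such prior information $\phi$ into Hankel matrix completion through the program
\begin{equation}\label{P:hankel}
\min_z\ \|\mathcal H(z)\|_*-2\lambda\re\tr\big(\mathcal G(\phi)^H\mathcal H(z)\big)\quad\text{s.t.}\quad\cP_\Omega(z)=\cP_\Omega(x).
\end{equation}
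Here $\mathcal H(z)$ is the Hankel matrix with entries $z_{k+l}$, and the map $\mathcal G$ is left to the designer. For a reliable reference their sufficient sample size has order $r\log^3n$, against $r\log^4n$ without one \cite{CC,YKJL}. This compares two upper bounds. It does not tell how many samples a given prior can really save, or whether another way of using it would save more.

We address both questions by optimizing over all programs
\begin{equation}\label{P:convex}
\min_z\ R_\phi(z)\quad\text{s.t.}\quad\cP_\Omega(z)=\cP_\Omega(x),
\end{equation}
where the convex function $R_\phi$ may depend on the prior in any way. Let $b_j=\lfloor nf_j\rfloor$ be the Fourier bin of the $j$-th frequency, and let $b=(b_1,\dots,b_r)$. For uniformly distributed frequencies, and a prior that does not couple different sinusoids, we show that the best such program needs
\begin{equation}\label{eq:law}
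m^\star\approx H(b\mid\phi)=r\log n-I(b;\phi)
\end{equation}
samples. The entropy $H$ and the mutual information $I$ are measured in nats. The prior need not be close to $x$, or even be a signal, and the optimum is attained by an explicit semidefinite program.

The upper bound comes from giving a frequency of prior probability $q$ the weight $\sqrt{\log(1/q)}$. The union bound for the dual certificate then becomes Kraft's inequality. For the lower bound, we redraw one sinusoid from its posterior law. Whatever $R_\phi$ is, a noticeable fraction of the redraws do not increase it. Convex combinations of these redraws can match any small target on $\Omega$ whose energy is below the entropy of that sinusoid. Adding up over the sinusoids produces a second feasible point that is at least as good as $x$.

\subsection{Related Literature}

Without a prior, atomic norm minimization recovers separated sinusoids with random phases from about $r\log r\log n$ samples \cite{TBSR}. Hankel matrix completion does so from $O(r\log^4n)$ samples under incoherence \cite{CC,YKJL}. See \cite{WCXY} for recent work on the sample complexity of fast algorithms.

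Mishra et al.\ \cite{MCKX} introduced weighted and constrained atomic norms for frequency priors, and showed that $3r$ samples can suffice when the prior is precise enough. Yang and Xie \cite[Theorem 3]{YX} gave the semidefinite form of the weighted atomic norms that we use. Our program belongs to their family. What is new is the choice of weight and its analysis. For on-grid signals and Gaussian measurements, reference signals are studied in \cite{MDR}, and weighted $\ell_1$ norms are optimized in \cite{MP,DJRV}. The weights of \cite{DJRV} grow like $\sqrt{\log(1/q)}$ for small probabilities $q$, as ours do.

The above works analyze particular families of regularizers. The closest results on general ones are due to Celentano and Montanari \cite{CM} and to Traonmilin, Gribonval and Vaiter \cite{TGV}. The former bound the error of broad classes of convex penalties under Gaussian designs of proportional size. The latter prove that the $\ell_1$ norm is optimal for criteria based on restricted isometries. To our knowledge, no sharp lower bound for all convex programs was known under time domain sampling, with or without a prior. Gaussian comparison inequalities and the kinematic formula do not apply to such samples.

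We borrow the golfing scheme from Gross \cite{Gross}, a moment bound from Rudin \cite{Rudin}, and Gallagher's proof of the large sieve \cite{Gal}. Lemma \ref{lem:cover} combines Riesz products with the soft covering argument of information theory \cite{HV}. It is an analogue, for sampled sinusoids, of the entropy threshold for random polytopes in \cite{DFM}.

\subsection{Paper Organization}

Section \ref{sec:prelim} fixes notation and defines the proposed program. Section \ref{sec:main} states the guarantees, and Section \ref{sec:app} applies them to two kinds of reference signals. Section \ref{sec:concl} lists what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $|\cdot|_\TT$ is the wrap-around distance on $\TT=[0,1)$. Throughout,
$$1\le r\le n^{1/12},\qquad \rho=r+\lceil\log n\rceil,\qquad b(f)=\lfloor nf\rfloor .$$
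The number $\epsilon\in(0,1)$ is fixed and $n$ is large. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in $r$, $m$, the signal, the prior and the programs. The letter $C$ denotes absolute constants, and $C_\epsilon$ depends only on $\epsilon$.

We view $g\in\C^n$ as a function of $k$ and multiply vectors entrywise. With $\E_kg=\frac1n\sum_kg(k)$, we put
$$\|g\|_p=(\E_k|g|^p)^{1/p},\qquad\langle g,g'\rangle=\E_k[g\,\overline{g'}],\qquad\hat g(f)=\langle g,a_f\rangle .$$

A \emph{convex program} is a problem \eqref{P:convex} in which $R_\phi:\C^n\to(-\infty,\infty]$ has convex sublevel sets, is measurable in $(\phi,z)$, and does not depend on $\Omega$. A program \emph{recovers} $x$ if $x$ is the only optimal value of $z$.

Let $p=2$ if $r\ge\log^2n$, and $p=\lceil\log\rho\rceil$ otherwise. The frequencies are \emph{generic} if any two sums of $p$ of them, taken over different multi-sets of indices, are at least $\rho^{3p}/n$ apart in $\TT$. Padding with copies of $f_1$ shows that the same then holds for shorter sums. For i.i.d.\ uniform frequencies, each difference of two such sums is uniform. They are therefore generic with probability at least $1-2\rho^{5p}/n=1-o(1)$.

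The proposed program takes the prior in the form of a probability vector $q$ on the bins $\{0,\dots,n-1\}$. Widen it to
$$\tilde q(f)=\max\Big\{\frac1n,\ \max_{|f'-f|_\TT\le\rho^3/n}q(b(f'))\Big\}.$$
Let $N=\lceil n/\rho^2\rceil$, and let $a^N_f$ be $a_f$ with all but its first $N$ entries set to zero. Define
$$G=\frac1N\int_\TT\log\tilde q(f)\,a_f^N(a_f^N)^H\,df,\qquad\lambda=\frac{A\log\rho}{n},$$
where $A$ is a sufficiently large absolute constant. The program is
\begin{equation}\label{P:ours}
\min_{z,\,t,\,T\text{ Hermitian Toeplitz}}\ t+\lambda\tr T-\tr(GT)\quad\text{s.t.}\quad
\begin{bmatrix}T&z\\ z^H&t\end{bmatrix}\succeq0,\quad\cP_\Omega(z)=\cP_\Omega(x).
\end{equation}
Like \eqref{P:hankel}, it subtracts a correlation with the lifted prior from a trace penalty. Here, however, the prior enters through its logarithm, and it acts on a diagonal block of the lifting. Minimizing out $(t,T)$ puts \eqref{P:ours} in the form \eqref{P:convex}.

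\section{Theoretical Guarantees}\label{sec:main}

The first theorem bounds the sample size of \eqref{P:ours} by the description length of the frequencies under $q$. It assumes nothing about the quality of $q$.

\begin{theorem}\label{thm:upper}
Let the frequencies be generic, let the amplitudes be arbitrary, and let $q$ be any probability vector. If
$$m\ge(1+\epsilon)\sum_{j=1}^r\min\Big\{\log\frac1{q(b_j)},\ \log n\Big\}+C_\epsilon\rho\log\rho,$$
then \eqref{P:ours} recovers $x$ with probability $1-o(1)$.
\end{theorem}

\begin{remark}[Unreliable priors]
A frequency that the prior misses costs $\log n$ samples, as it would with no prior, and the savings on the other frequencies are kept. No test of reliability is needed.
\end{remark}

For the converse, let the frequencies, the amplitudes and $\phi$ have an arbitrary joint law. Let $\mathcal F_j$ be the $\sigma$-field generated by $\phi$, $|w_j|$ and the pairs $(f_l,w_l)$ with $l\ne j$. Define
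$$h_j=\log\frac1{\PP(b_j\mid\mathcal F_j)},$$
where the conditional probability is evaluated at the realized bin.

\begin{theorem}\label{thm:lower}
Consider any joint law and any $Q\ge1$ convex programs. The following holds with probability $1-o(1)$. If the frequencies are generic and
\begin{equation}\label{eq:lower}
1\le m\le(1-\epsilon)\sum_{j=1}^rh_j-C_\epsilon\rho\log(Q\rho),
\end{equation}
then none of the programs recovers $x$.
\end{theorem}

\begin{remark}[The class of programs]
The theorem covers \eqref{P:hankel} for every $\mathcal G$, $\lambda$ and pencil parameter, with or without wrap-around. It also covers all weighted atomic norms and all convex side constraints. The function $R_\phi$ need not be a norm, symmetric or computable. The parameter $Q$ allows tuning after the samples have been seen. Some limit on such tuning is necessary, since any estimate $x^\dagger$ minimizes the convex function $\|z-x^\dagger\|_2$.
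\end{remark}

Together the two theorems give the precise form of \eqref{eq:law}.

\begin{corollary}\label{cor:entropy}
Let the frequencies be i.i.d.\ uniform. Suppose that, given $\phi$, each $b_j$ is independent of $\mathcal F_j$. Let $H_\phi$ be the entropy of the posterior law of $b$, so that $\E H_\phi=r\log n-I(b;\phi)$. Fix any convex program. With probability $1-o(1)$:
\begin{enumerate}
\item if $m\ge(1+\epsilon)H_\phi+C_\epsilon\rho\log\rho$, then \eqref{P:ours} with $q=\frac1r\sum_j\PP(b_j=\cdot\mid\phi)$ recovers $x$;
\item if $1\le m\le(1-\epsilon)H_\phi-C_\epsilon\rho\log\rho$, then the fixed program does not recover $x$.
\end{enumerate}
\end{corollary}

\begin{remark}[Range of sharpness]
The threshold is $(1+o(1))H_\phi$ whenever $H_\phi\gg\rho\log\rho$. In the range
\begin{equation}\label{eq:range}
\log\log n\ll r\le n^{o(1)}
\end{equation}
we have $\rho\log\rho=o(r\log n)$. The threshold without a prior is then $(1+o(1))r\log n$, and the prior saves on average $I(b;\phi)+o(r\log n)$ samples.
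\end{remark}

\section{Applications to Reference Signals}\label{sec:app}

\subsection{A Previous Frame}

Let the prior consist of the i.i.d.\ uniform frequencies $f'_j$ of a previous frame. Independently for each $j$, the frequency $f_j$ is redrawn uniformly with probability $\beta$. Otherwise it is uniform on an interval of length $\Delta/n$ centred at $f'_j$, where $1\le\Delta\le n$. The amplitudes are independent of all frequencies. Corollary \ref{cor:entropy} applies. The entropy of a mixture of two laws is within $\log2$ of the weighted average of their entropies, so
$$H_\phi=r\big[(1-\beta)\log\Delta+\beta\log n\big]+O(r).$$
Thus a drifting sinusoid costs $\log\Delta$ samples and a new one costs $\log n$.

If the phases are redrawn between frames, a linear correlation term cannot deliver this saving.

\begin{corollary}\label{cor:linear}
Let the frequencies be i.i.d.\ uniform and independent of the amplitudes. Suppose the joint law with $\phi$ is unchanged when all amplitudes change sign. Fix the pencil parameter, and let $1\le m\le(1-\epsilon)r\log n-C_\epsilon\rho\log\rho$. Then, for every $\mathcal G$ and $\lambda$, program \eqref{P:hankel} recovers $x$ with probability at most $\frac12+o(1)$.
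\end{corollary}

This holds even when $\phi$ lists the frequencies exactly. In that case \eqref{P:ours} needs only $O(\rho\log\rho)$ samples.

\subsection{A Noisy Copy}

The simulations in \cite{ZLC} use amplitudes of modulus one and the reference $\phi=x+\sigma\xi$. The real and imaginary parts of the entries of $\xi$ are i.i.d.\ standard Gaussian and independent of $x$. This prior couples the sinusoids, but Theorems \ref{thm:upper} and \ref{thm:lower} still meet.

\begin{corollary}\label{cor:gauss}
Assume \eqref{eq:range}. Let the pairs $(f_j,w_j)$ be independent, with $f_j$ uniform and $|w_j|=1$. Put
$$\gamma=\frac n{2\sigma^2},\qquad m^\star=r(\log n-\gamma)_+ .$$
\begin{enumerate}
\item If $m\ge m^\star+\epsilon r\log n$, then \eqref{P:ours}, with $q$ obtained by thresholding $|\hat\phi|$, recovers $x$ with probability $1-o(1)$. If $\gamma\ge(1+\epsilon)\log n$, then $m\ge C_\epsilon\rho\log\rho$ suffices.
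\item If $1\le m\le m^\star-\epsilon r\log n$, then every convex program fails with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Very weak references]
A reference whose signal-to-noise ratio per entry and per sinusoid is only $(1+\epsilon)(\log n)/n$ already removes the whole term $r\log n$. Below that level, the saving is linear in the signal-to-noise ratio.
\end{remark}

\section{Conclusion}\label{sec:concl}

For conditionally independent priors and for noisy reference signals, we have found the smallest number of random samples from which a convex program can recover a spectrally sparse signal. One semidefinite program attains it. Three cases are not settled. First, the two theorems can be far apart when the prior couples the frequencies strongly, for example by revealing their sum. Second, when $r$ is a fixed power of $n$, the additive term has order $r\log n$ and the leading constant is not determined. Third, we have not treated noise in the samples themselves.

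\appendices

\section{Proof of Theorem \ref{thm:upper}}

In this appendix, constants in $O(\cdot)$ may depend on $A$ and $\epsilon$, while $C$ depends on neither. Let $\zeta_j=w_j/|w_j|$ and $\tau(k)=(k-\frac{n-1}2)/n$. Then $\E_k\tau=0$, $\|\tau\|_2^2=(1-n^{-2})/12$ and $\tau^2\le3\|\tau\|_2^2$. Summation by parts gives
\begin{equation}\label{eq:abel}
|\E_k[\tau^\nu a_f]|\le\frac1{n|f|_\TT},\qquad\nu=0,1,2,\dots
\end{equation}
Let $\cT$ be the span of the vectors $a_{f_j}$ and $\tau a_{f_j}$, and let $\cP_\cT$ be the orthogonal projection onto it. Let $\Gamma\subset\TT$ be the set of multiples of $1/(n\rho^2)$. Put
$$\ell(f)=a_f^H(\lambda I-G)a_f,\qquad\omega(f)=\sqrt{\ell(f)}.$$
We use three lemmas, which are proved in Appendix \ref{app:lemmas}.

\begin{lemma}\label{lem:generic}
Let the frequencies be generic.
\begin{enumerate}
\item[(a)] The Gram matrix of the $2r$ vectors $a_{f_j}$, $\tau a_{f_j}/\|\tau\|_2$ is within $\rho^{-4}$ of the identity in operator norm. Every orthonormal basis $\{\psi_l\}$ of $\cT$ satisfies $\sum_l|\psi_l(k)|^2\le5r$ for all $k$.
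\item[(b)] $\|g\|_{2\nu}\le C\sqrt\nu\,\|g\|_2$ for $g\in\cT$ and integers $1\le\nu\le p$.
\item[(c)] For each $\eta>0$ there is $K_\eta\ge1$ with the following property. If $M\ge K_\eta\rho\log\rho$, $g\in\cT$ and $\|g\|_2^2\le2M$, then the fraction of indices with $|g(k)|>\eta M/\sqrt{\log n}$ is $o(1/M)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:weight}
Let $A\ge6$. Then $A\log\rho\le\ell\le A\log\rho+\log n$ and $\ell(f)\le A\log\rho+\log(1/q(b(f)))+1$. Moreover,
$$|\ell'|\le Cn/\rho,\qquad|\ell''|\le Cn^2/\rho,\qquad\sum_{f\in\Gamma}e^{-\ell(f)}=o(1).$$
\end{lemma}

\begin{lemma}\label{lem:cert}
Suppose no nonzero element of $\cT$ vanishes on $\Omega$. Suppose also that some $c$ supported on $\Omega$ satisfies $\hat c(f_j)=\zeta_j\omega(f_j)$ for all $j$, and $|\hat c(f)|<\omega(f)$ for all other $f$. Then \eqref{P:ours} recovers $x$.
\end{lemma}

We construct such a certificate $c$ in five steps.

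\emph{Step 1: the target.} For $g\in\C^n$ and real $u$, put
$$\hat g_j(u)=\E_k[g\,\overline{a_{f_j}}\,e^{-\ii2\pi u\tau}],\qquad\omega_j(u)=\omega(f_j+u/n).$$
Then $|\hat g_j(u)|=|\hat g(f_j+u/n)|$, and differentiating $\hat g_j$ multiplies $g$ by $-\ii2\pi\tau$. By Lemma \ref{lem:weight}, $\omega_j'$ and $\omega_j''$ are $O(1/\rho)$.

Let $s\in\cT$ be determined by $\hat s_j(0)=\zeta_j\omega_j(0)$ and $\hat s_j'(0)=\zeta_j\omega_j'(0)$ for all $j$. These conditions prescribe the inner products of $s$ with the vectors of Lemma \ref{lem:generic}(a). The prescribed values have Euclidean norm $O(\rho)$. Hence $s=\sum_j(\beta_{j0}+\beta_{j1}\tau)a_{f_j}$ with
\begin{equation}\label{eq:coef}
\beta_{j0}=\zeta_j\omega(f_j)+O(1/\rho),\qquad\beta_{j1}=O(1/\rho),\qquad\|s\|_2^2=\sum_j\ell(f_j)+O(1).
\end{equation}
Set $\eta=\epsilon/(10\sqrt{A+1})$ and $M=\sum_j\ell(f_j)+K_\eta\rho\log\rho$. Then $\|s\|_2^2\le M=O(\rho^2)$.

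\emph{Step 2: golfing.} Let $J=\lceil\log\rho\rceil+1$. Take disjoint batches $\Omega_0,\dots,\Omega_{J+1}$ of the samples, of sizes
$$m_0=\lceil(1+\epsilon)M\rceil,\quad m_1=\lceil\rho\log\rho\rceil,\quad m_2=\dots=m_J=20\rho,\quad m_{J+1}=\lceil80\rho\log\rho\rceil .$$
By Lemma \ref{lem:weight}, their total is at most $m$ if $C_\epsilon$ is large. Put $\cS_ig=\frac n{m_i}\sum_{k\in\Omega_i}g(k)e_k$, where $e_k$ is the $k$-th coordinate vector. Starting from $s_0=s$, define
$$d_i=\cS_is_i-s_i,\qquad s_{i+1}=-\cP_\cT d_i\quad(0\le i\le J),\qquad d=\sum_{i=0}^Jd_i .$$
Sum the variances of the coordinates of $s_{i+1}$ in an orthonormal basis of $\cT$. By Lemma \ref{lem:generic}(a), this gives $\E[\|s_{i+1}\|_2^2\mid s_i]\le5r\|s_i\|_2^2/m_i$. Therefore
\begin{equation}\label{eq:decay}
\E\|s_1\|_2^2\le5r,\qquad\E\|s_i\|_2^2\le25\cdot4^{2-i}\rho/\log\rho\quad(2\le i\le J+1).
\end{equation}
In particular $\E\|s_{J+1}\|_2^2=o(1)$.

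We use the matrix Chernoff bound \cite{Tropp}. If independent positive semidefinite $D\times D$ matrices have norm at most $L$ and their sum has mean $I$, then the sum is at least $I/2$ except with probability $De^{-1/(8L)}$. Take $D=2r$ and $L=5r/m_{J+1}$. With probability $1-o(1)$ we obtain $\cP_\cT\cS_{J+1}\succeq I/2$ on $\cT$, which gives the first hypothesis of Lemma \ref{lem:cert}.

Choose $g\in\cT$ with $\cP_\cT\cS_{J+1}g=s_{J+1}$. By Cauchy--Schwarz,
$$\|\cS_{J+1}g\|_1\le\langle\cS_{J+1}g,g\rangle^{1/2}\le\sqrt2\,\|s_{J+1}\|_2 .$$
The vector $c=\sum_{i=0}^J\cS_is_i+\cS_{J+1}g$ is supported on $\Omega$. Since $\cP_\cT\cS_is_i=s_i-s_{i+1}$ and $\sum_{i=1}^{J+1}s_i=-\cP_\cT d$, with probability $1-o(1)$ it satisfies
\begin{equation}\label{eq:c}
\cP_\cT c=s,\qquad c=(s-\cP_\cT d)+d+c^\circ,\qquad\|c^\circ\|_1=o(1),
\end{equation}
where $c^\circ=\cS_{J+1}g-s_{J+1}$.

\emph{Step 3: the first batch.} This step fixes the leading constant. Let $\tilde s$ be $s$ with all entries of modulus above $\eta M/\sqrt{\log n}$ set to zero. By Lemma \ref{lem:generic}(b),(c) and Cauchy--Schwarz,
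$$\|s-\tilde s\|_1=o(1),\qquad\|s-\tilde s\|_2^2=o(M).$$
Also $\cS_0s=\cS_0\tilde s$ with probability $1-o(1)$. It thus suffices to study $\tilde d=\cS_0\tilde s-\tilde s$ in place of $d_0$.

The vector $s^2$ is a sum of the vectors $a_{f_j+f_l}$, each multiplied by a quadratic in $\tau$ with coefficients $O(\log n)$. For any $f$, at most one of the sums $f_j+f_l$, $j\le l$, is closer than $\rho^6/(2n)$ to $2f$. So \eqref{eq:abel} gives $|\langle s^2,a_{2f}\rangle|=O(\log n)=o(M)$. For $|\theta|=1$ it follows that
$$\E_k\big[\re(\theta\tilde s\,\overline{a_f})\big]^2=\tfrac12\|\tilde s\|_2^2+\tfrac12\re\big(\theta^2\langle\tilde s^2,a_{2f}\rangle\big)\le(1+o(1))M/2 .$$
The same bound holds with $\tau\tilde s$ or $\tau^2\tilde s$ in place of $\tilde s$, because $|\tau|\le1/2$. Let $\nu\in\{0,1,2\}$ and $0\le v\le\sqrt{(A+1)\log n}$. Bernstein's inequality yields
$$\PP\big(\re(\theta\,\widehat{\tau^\nu\tilde d}(f))>v\big)\le\exp\Big(-\frac{m_0v^2}{(1+o(1))M+\frac43\eta\sqrt{A+1}\,M}\Big)\le e^{-(1+\epsilon/2)v^2}.$$
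Letting $\theta$ run over a sufficiently fine finite net of the unit circle, we get
\begin{equation}\label{eq:tail}
\PP\big(|\widehat{\tau^\nu\tilde d}(f)|>v\big)\le C_\epsilon e^{-(1+\epsilon/3)v^2}.
\end{equation}

We apply \eqref{eq:tail} twice. First take $\nu=0$ and $v=(1+\epsilon/3)^{-1/2}\omega(f)$ at every $f\in\Gamma$. The failure probabilities sum to $o(1)$ by Lemma \ref{lem:weight}. Next take $\nu\le2$ and $v=\sqrt{5\log\rho}\le\sqrt{5/A}\,\omega(f)$ at the $O(\rho^4)$ points of $\Gamma$ within $(\rho+1)/n$ of some $f_j$. These failure probabilities also sum to $o(1)$.

\emph{Step 4: the later batches.} Fix indices $k_l$ and numbers $g_l$ with $\sum_l|g_l|^2=1$, and let $\varepsilon_l$ be independent random signs. For $v\ge2$, Hoeffding's inequality and Lemma \ref{lem:weight} give
$$\PP\Big(\max_{f\in\Gamma}\frac{|\sum_l\varepsilon_lg_l\overline{a_f(k_l)}|}{\omega(f)}>v\Big)\le4\sum_{f\in\Gamma}e^{-v^2\ell(f)/4}\le4e^{1-v^2/4}.$$
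This maximum therefore has mean at most $C$. By symmetrization,
$$\E\Big[\max_{f\in\Gamma}\frac{|\widehat{\tau^\nu d_i}(f)|}{\omega(f)}\ \Big|\ s_i\Big]\le\frac{C\|s_i\|_2}{\sqrt{m_i}} .$$
By \eqref{eq:decay}, the means of the right side sum over $1\le i\le J$ to $O(1/\sqrt{\log\rho})=o(1)$.

Between neighbouring points of $\Gamma$, the function $\widehat{\tau^\nu d}$ varies by at most $2\pi\|d\|_1/\rho^2$, and $\omega$ varies by $o(1)$. Moreover $\E\|d\|_1\le2\sum_i\E\|s_i\|_2=O(\rho)$. We now combine Step 3 with Markov's inequality. With probability $1-o(1)$,
\begin{align}
|\hat d(f)|&\le\big((1+\epsilon/3)^{-1/2}+o(1)\big)\,\omega(f)&&\text{for all }f,\label{eq:far}\\
|\widehat{\tau^\nu d}(f)|&\le3A^{-1/2}\omega(f)&&\text{if }\nu\le2\text{ and }\min_j|f-f_j|_\TT\le\rho/n.\label{eq:near}
\end{align}

\emph{Step 5: verification.} Write $s^*=s-\cP_\cT d=\sum_j(\beta^*_{j0}+\beta^*_{j1}\tau)a_{f_j}$. By \eqref{eq:coef}, \eqref{eq:near} and Lemma \ref{lem:generic}(a),
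\begin{equation}\label{eq:star}
|\beta^*_{j0}-\zeta_j\omega(f_j)|+|\beta^*_{j1}|\le CA^{-1/2}\omega(f_j).
\end{equation}
Suppose first that $f$ is at least $\rho/n$ away from every $f_j$. Then \eqref{eq:abel} gives $|\widehat{s^*}(f)|=O(\sqrt{\log n})(\rho^{-1}+r\rho^{-6})=o(1)$. By \eqref{eq:c} and \eqref{eq:far}, $|\hat c(f)|<\omega(f)$.

Now let $f=f_j+u/n$ with $|u|\le\rho$. Put
$$D(u)=\E_k\cos(2\pi u\tau)=\frac{\sin\pi u}{n\sin(\pi u/n)} .$$
For $|u|\le1$ we have $0\le D(u)\le1-8u^2\|\tau\|_2^2$, and for $1\le|u|\le\rho$ we have $|D(u)|\le1/(2|u|)$. Hence $|D(u)|\le1-\frac12\min\{1,u^2\}$.

Let $E(u)=\hat c_j(u)-\zeta_j\omega_j(u)D(u)$. Since $\cP_\cT c=s$, we have $E(0)=E'(0)=0$. By \eqref{eq:c},
$$E(u)=\big(\beta^*_{j0}-\zeta_j\omega_j(u)\big)D(u)+\beta^*_{j1}\E_k[\tau e^{-\ii2\pi u\tau}]+\hat d_j(u)+E_1(u),$$
where $E_1$ collects the contributions of $c^\circ$ and of the terms $l\ne j$ of $s^*$. Both $E_1$ and $E_1''$ are $o(1)$, by \eqref{eq:abel} and \eqref{eq:c}. Also $\omega_j(u)=\omega_j(0)+O(1)$, while $\omega_j(0)\to\infty$. Thus \eqref{eq:near} and \eqref{eq:star} bound both $|E|$ and $|E''|$ by $CA^{-1/2}\omega_j(0)$. Taylor's formula gives
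$$|\hat c_j(u)|\le\omega_j(u)\Big(1-\big(\tfrac12-CA^{-1/2}\big)\min\{1,u^2\}\Big).$$
Fix $A\ge6$ so that $CA^{-1/2}<1/2$. Then $|\hat c(f)|<\omega(f)$ for $u\ne0$, while $\hat c(f_j)=\zeta_j\omega(f_j)$. Lemma \ref{lem:cert} completes the proof. \hfill$\square$

\section{Proofs of Lemmas \ref{lem:generic}--\ref{lem:cert}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
(a) The two vectors with the same $j$ are orthonormal. By \eqref{eq:abel}, all other inner products are at most $C\rho^{-6}$, and $Cr\rho^{-6}\le\rho^{-4}$. At each $k$, the squared moduli of the $2r$ vectors sum to at most $4r$. Orthonormalizing multiplies this bound by at most $(1-\rho^{-4})^{-1}$, and the sum is the same for all orthonormal bases.

(b) First let $g=\sum_j\beta_ja_{f_j}$. Then $g^\nu=\sum_Ic_Ia_{f_I}$, where $I$ runs over at most $r^\nu$ multi-sets of size $\nu$ and $f_I=\sum_{j\in I}f_j$. Different vectors $a_{f_I}$ have inner products at most $\rho^{-3p}$. Multinomial coefficients are at most $\nu!$, so
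$$\|g\|_{2\nu}^{2\nu}\le2\sum_I|c_I|^2\le2\,\nu!\Big(\sum_j|\beta_j|^2\Big)^\nu .$$
A general element of $\cT$ is $g_0+\tau g_1$ with $g_0,g_1$ of this form. The claim follows from the triangle inequality and (a).

(c) By (b) and Markov's inequality, $M$ times the fraction in question is at most
$$M\Big(\frac{Cp\log n}{\eta^2M}\Big)^p .$$
This decreases in $M$, so we may take $M=K_\eta\rho\log\rho$. If $r\ge\log^2n$, then $p=2$ and the bound is at most $C\eta^{-4}/\log\rho$. Otherwise $p\log n\le2\rho\log\rho$. For large $K_\eta$ the bracket is then at most $e^{-2}$, and the bound is at most $K_\eta\rho^{-1}\log\rho$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Let $U=-\log\tilde q$, so that $0\le U\le\log n\le\rho$. The definition of $G$ gives $\ell=A\log\rho+F_N*U$, where
$$F_N(f)=\frac1N\Big|\sum_{k<N}e^{\ii2\pi kf}\Big|^2\le\frac1{4N|f|_\TT^2}$$
is the Fej\'er kernel. It is a probability density, which gives the first bound. Its mass outside $|f|_\TT\le\rho^3/n$ is at most $1/(2\rho)$. Within distance $\rho^3/n$ of $f$ we have $U\le\log(1/q(b(f)))$. This gives the second bound.

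The function $F_N*U$ is a trigonometric polynomial of degree below $n/\rho^2$, bounded by $\rho$. Bernstein's inequality for trigonometric polynomials gives the derivative bounds. Finally, by the bound on $\ell'$ and Jensen's inequality,
$$\sum_{f\in\Gamma}e^{-\ell(f)}\le2n\rho^2\int_\TT e^{-\ell}\le2n\rho^{2-A}\int_\TT\tilde q\le2\rho^{2-A}(2\rho^3+2)=o(1).\qedhere$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cert}]
Let $(z,t,T)$ be feasible. By the Carath\'eodory--Toeplitz theorem, the positive semidefinite Toeplitz matrix $T$ equals $\int a_fa_f^H\,d\mu(f)$ for a finite measure $\mu\ge0$. The objective is then $t+\int\ell\,d\mu$. Testing the block matrix on the vector $(c/n,-1)$ gives
$$t+\int|\hat c|^2d\mu\ge2\re\langle z,c\rangle=2\re\langle x,c\rangle=2\sum_j|w_j|\omega(f_j).$$
Hence the objective is at least $2\sum_j|w_j|\omega(f_j)+\int(\ell-|\hat c|^2)\,d\mu$. The value $2\sum_j|w_j|\omega(f_j)$ is attained, with $z=x$, by the block matrix
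$$\sum_j\frac{|w_j|}{\omega(f_j)}\begin{bmatrix}a_{f_j}\\ \overline{\zeta_j}\,\omega(f_j)\end{bmatrix}\begin{bmatrix}a_{f_j}\\ \overline{\zeta_j}\,\omega(f_j)\end{bmatrix}^H .$$
At any optimum, $\mu$ is therefore supported on $\{f_1,\dots,f_r\}$. Positivity of the block matrix puts $z$ in the range of $T$, which lies in $\cT$. Since $z-x\in\cT$ vanishes on $\Omega$, we get $z=x$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $\mathcal A=\{\zeta a_f:|\zeta|=1,\ f\in\TT\}$. The bin of $\zeta a_f$ is $b(f)$. The next lemma, proved in Appendix \ref{app:cover}, says that a set of sinusoids with $h$ nats of entropy can imitate a small vector whose sampled energy is nearly $h$.

\begin{lemma}\label{lem:cover}
Let $\mu$ be a probability measure concentrated on $B\subset\mathcal A$ that gives each bin mass at most $e^{-h}$. Let $y\in\C^n$ satisfy
$$\max_k|y(k)|\le\epsilon/8,\qquad m\|y\|_2^2\le(1-\epsilon)h .$$
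Let $k_1,\dots,k_m$ be i.i.d.\ uniform. With probability at least $1-C\epsilon^{-1}m^4e^{-\epsilon^2h/32}$, the point $(y(k_i))_{i\le m}$ is interior to the convex hull of $\{(\alpha(k_i))_{i\le m}:\alpha\in B\}$ in $\C^m$.
\end{lemma}

\emph{Step 1: redrawing one sinusoid.} Put $\alpha_j=(w_j/|w_j|)a_{f_j}$, and let $\mu_j$ be its conditional law given $\mathcal F_j$. Let $h_j(\alpha)$ be minus the logarithm of the $\mu_j$-mass of the bin of $\alpha$, so that $h_j=h_j(\alpha_j)$. There are $n$ bins, so $\PP(h_j>2\log n)\le1/n$. For each of the $Q$ regularizers $R$, define
$$B_j=\big\{\alpha\in\mathcal A:\ \lfloor h_j(\alpha)\rfloor=\lfloor h_j\rfloor,\ \ R_\phi\big(x+|w_j|(\alpha-\alpha_j)\big)\le R_\phi(x)\big\}.$$
The function $\Psi(\alpha)=R_\phi(\sum_{l\ne j}w_la_{f_l}+|w_j|\alpha)$ is determined by $\mathcal F_j$, and the second condition reads $\Psi(\alpha)\le\Psi(\alpha_j)$. For any finite measure $\mu$ and any $\delta>0$, the quantile inequality
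$$\mu\big\{\alpha':\ \mu\{\alpha:\Psi(\alpha)\le\Psi(\alpha')\}<\delta\big\}\le\delta$$
holds. Apply it, with $\delta=1/(Q\rho^3)$, to the restriction of $\mu_j$ to each level $\lfloor h_j(\alpha)\rfloor\le2\log n$. There are at most $3\rho$ such levels. A union bound shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:B}
h_j\le2\log n\quad\text{and}\quad\mu_j(B_j)\ge\frac1{Q\rho^3}\qquad\text{for all $j$ and all $Q$ regularizers.}
\end{equation}

From now on, fix a signal with generic frequencies and a prior for which \eqref{eq:lower} and \eqref{eq:B} hold. The sets $B_j$ are then fixed, and only the indices are random. The measure $\mu_j(\cdot\mid B_j)$ gives each bin mass at most $e^{-h_j'}$, where $h_j'=h_j-4\log(Q\rho)$.

\emph{Step 2: sharing a target among the sinusoids.} Let $K$ be a large constant depending on $\epsilon$, and let $\eta=\epsilon/(16\sqrt2)$. Put
$$\mathcal J=\{j:h_j\ge K\log(Q\rho)\},\qquad M=\sum_{j\in\mathcal J}h_j,\qquad v=\sum_{j\in\mathcal J}\sqrt{h_j}\,\alpha_j .$$
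Take $C_\epsilon\ge K+K_\eta$. Then \eqref{eq:lower} and \eqref{eq:B} give
$$m+1\le(1-\epsilon)M,\qquad K_\eta\rho\log\rho\le M\le2\rho^2 .$$
By Lemma \ref{lem:generic}(a), $\|v\|_2^2\le(1+\rho^{-4})M$.

Draw one further independent uniform index $k_{m+1}$, which the programs do not see. Let $\tilde v$ be $v$ with all entries of modulus above $\eta M/\sqrt{\log n}$ set to zero. By Lemma \ref{lem:generic}(c), $\tilde v=v$ at $k_1,\dots,k_{m+1}$ with probability $1-o(1)$. For $j\in\mathcal J$ put $y_j=\sqrt{h_j}\,\tilde v/M$. Then $\sum_{j\in\mathcal J}\sqrt{h_j}\,y_j=\tilde v$ and $\max_k|y_j(k)|\le\epsilon/16$. For large $K$ we also have
$$(m+1)\|y_j\|_2^2\le(1-\epsilon)(1+\rho^{-4})h_j\le(1-\epsilon/2)h_j' .$$
Apply Lemma \ref{lem:cover} to $y_j$ and $\mu_j(\cdot\mid B_j)$, with $m+1$ indices and with $\epsilon/2$ in place of $\epsilon$. Since $h_j'\ge(K-4)\log(Q\rho)$, the failure probability is at most $(Q\rho)^{-2}$ for large $K$. So, with probability $1-o(1)$, the conclusion of the lemma holds for all $j\in\mathcal J$ and all $Q$ regularizers.

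\emph{Step 3: a second solution.} Fix one regularizer. The point given by the lemma is interior. Hence, for each $j\in\mathcal J$, the convex hull of $B_j$ contains a vector $\alpha_j^*$ that equals $y_j$ at $k_1,\dots,k_m$ and for which $\alpha_j^*(k_{m+1})-y_j(k_{m+1})$ is real and positive. Put
$$g=\sum_{j\in\mathcal J}\sqrt{h_j}\,(\alpha_j^*-\alpha_j).$$
On $\Omega$ we have $g=\tilde v-v=0$, while $g(k_{m+1})>0$.

The convex set $\{z:R_\phi(z)\le R_\phi(x)\}$ contains each point $x+|w_j|(\alpha_j^*-\alpha_j)$. Averaging these points with weights proportional to $\sqrt{h_j}/|w_j|$ shows that it contains $x+tg$ for some $t>0$. This point is feasible and differs from $x$. Thus the program does not recover $x$. \hfill$\square$

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

We reweight $\mu$ so that its barycentre at the sampled indices moves to $y$. In this appendix, constants in $O(\cdot)$ are absolute. Put
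$$\eta=\epsilon/8,\qquad\vartheta=\epsilon/4,\qquad\delta=e^{-\epsilon^2h/16},\qquad\Theta=e^{(1-\epsilon/4)h}.$$

\emph{Step 1: resonances are rare.} Let $|g|\le1$, $\nu\in\{\pm1,\pm2\}$ and $\Phi(f)=\E_k[g\,a_{\nu f}]$. By Parseval, $\int|\Phi|^2\le1/n$ and $\int|\Phi'|^2\le16\pi^2n$. On an interval $I$ of length $1/n$,
$$\sup_I|\Phi|^2\le n\int_I|\Phi|^2+2\int_I|\Phi\Phi'| .$$
Summing over the bins, and writing $f$ for the frequency of $\alpha$, we obtain
\begin{equation}\label{eq:sieve}
\int|\Phi(f)|^2\,d\mu(\alpha)\le(1+8\pi)e^{-h}.
\end{equation}

Call $f$ \emph{quiet} if $|\E_k[g\,a_f]|\le\delta/m$ for every monomial $g$ of degree at most $4$ in $y$ and $\bar y$, including $g=1$. This property is invariant under $f\mapsto-f$. Let $B_0$ be the set of $\alpha\in B$ for which $f$ and $2f$ are quiet. Call a pair $(\alpha,\alpha')\in B_0^2$ \emph{good} if $\nu f+\nu'f'$ is quiet for all $\nu,\nu'\in\{\pm1,\pm2\}$.

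Apply \eqref{eq:sieve} and Markov's inequality to the monomials and to their products with $a_{\nu'f'}$. Since $\Theta e^{-h}\le\delta^4$, we get
\begin{equation}\label{eq:bad}
\mu(B\setminus B_0)+(\mu\times\mu)\{\text{pairs in }B_0^2\text{ that are not good}\}=O(m^2\delta^{-2}e^{-h})=O(m^2\delta/\Theta).
\end{equation}

\emph{Step 2: soft covering.} Call $L_\alpha=\prod_{i=1}^mP_i(k_i,\alpha(k_i))$ \emph{admissible} if the following hold for $|z|=1$:
\begin{itemize}
\item $P_i(k,z)=1+\sum_{\nu=\pm1,\pm2}c_{i\nu}(k)z^\nu$ takes values in $[0,3]$;
\item each $c_{i\nu}$ is a polynomial of degree at most $2$ in $y$ and $\bar y$, with coefficients $O(1)$;
\item $P_i(k,z)=1+2\re(\overline{y(k)}z)$ for all but at most two $i$.
\end{itemize}
We claim that $Z=\int_{B_0}L_\alpha\,d\mu(\alpha)$ then satisfies
\begin{equation}\label{eq:Z}
\E|Z-1|=O(m\sqrt\delta).
\end{equation}

The indices are independent, so expectations factor over $i$. For $\alpha\in B_0$, each factor of $L_\alpha$ has mean $1+O(\delta/m)$. For a good pair, so does each factor of $L_\alpha L_{\alpha'}$. Hence
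\begin{equation}\label{eq:moments}
\E L_\alpha=1+O(\delta)\quad(\alpha\in B_0),\qquad\E L_\alpha L_{\alpha'}=1+O(\delta)\quad\text{(good pairs)}.
\end{equation}

Next let $\alpha\in B_0$ and $X=2\re(\bar y\alpha)$. Then $|X|\le\vartheta$, $\E_kX=O(\delta/m)$ and $\E_kX^2=2\|y\|_2^2+O(\delta/m)$. Taylor's formula gives
$$(1+X)^{1+\vartheta}\le1+(1+\vartheta)X+\frac{\vartheta(1+\vartheta)}{2(1-\vartheta)}X^2 .$$
Since $(1+\vartheta)(1-\epsilon)\le(1-\vartheta)(1-\epsilon/2)$, it follows that $\E L_\alpha^{1+\vartheta}\le Ce^{\vartheta(1-\epsilon/2)h}$. Therefore
$$\E\big[L_\alpha\mathbf 1\{L_\alpha>\Theta\}\big]\le\Theta^{-\vartheta}\,\E L_\alpha^{1+\vartheta}\le C\delta .$$

Let $Z'=\int_{B_0}L_\alpha\mathbf 1\{L_\alpha\le\Theta\}\,d\mu$. Then $\E|Z-Z'|=O(\delta)$, and $\E Z'\ge1-O(m^2\delta)$ by \eqref{eq:bad} and \eqref{eq:moments}. Write $\E Z'^2$ as an integral over pairs. The integrand is at most $1+O(\delta)$ on good pairs, and at most $\Theta\,\E L_{\alpha'}=O(\Theta)$ on the others. By \eqref{eq:bad}, $\E Z'^2\le1+O(m^2\delta)$. Thus $\E(Z'-1)^2=O(m^2\delta)$, which proves \eqref{eq:Z}.

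\emph{Step 3: barycentres.} Let $d$ be one of the $4m$ vectors $\pm e_l$, $\pm\ii e_l$ of $\C^m$. Put $y_i^d=y+\eta d_i$ and
$$L^d_\alpha=\prod_{i=1}^m\Big(1+2\re\big(\overline{y_i^d(k_i)}\,\alpha(k_i)\big)\Big).$$
This product is admissible. For each $l\le m$ and $\theta\in\{1,\ii\}$, so is
$$L_\alpha^d\cdot\Big(1+\tfrac12\re\big[\bar\theta\,(\alpha(k_l)-y^d_l(k_l))\big]\Big).$$
Indeed, the density $1+2\re(\bar uz)$ on the unit circle has mean $u$, so the modified factor still has constant term $1$. It lies in $[0,3]$ because $|y_l^d|\le1/4$.

There are at most $12m^2$ such products. By \eqref{eq:Z} and Markov's inequality, all their integrals over $B_0$ are within $\eta/(32m)$ of $1$, except with probability $C\epsilon^{-1}m^4\sqrt\delta$. Assume that they are. Let $Y=(y(k_i))_{i\le m}$, and let $Y^d$ be the barycentre of $(\alpha(k_i))_{i\le m}$ under the probability measure on $B_0$ proportional to $L_\alpha^d\,d\mu$. Subtracting the two kinds of integrals shows that each of the $2m$ real coordinates of $Y^d-Y-\eta d$ has modulus at most $\eta/(4m)$.

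Let $\varphi$ be a real linear functional on $\C^m$ whose largest coefficient has modulus $1$. Choose $d$ with $\varphi(d)=1$. Then $\varphi(Y^d-Y)\ge\eta/2$, so some $\alpha\in B$ has $\varphi((\alpha(k_i))_i)>\varphi(Y)$. No closed half-space with $Y$ on its boundary therefore contains all these points. By the separation theorem, $Y$ is interior to their convex hull. \hfill$\square$

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
Given $\phi$, the variables $h_j=-\log\PP(b_j\mid\phi)$ are independent, and their sum has mean $H_\phi$. Bins of probability below $n^{-2}$ contribute at most $1$ to $\E[h_j^2\mid\phi]$. Hence $\E[h_j^2\mid\phi]\le2\log n\,\E[h_j\mid\phi]+1$, and the sum has conditional variance at most $\rho(2H_\phi+1)$. By Chebyshev's inequality,
$$\Big|\sum_jh_j-H_\phi\Big|\le\frac\epsilon3H_\phi+\rho\log\rho$$
except with probability $C/(\epsilon\log\rho)$. Also $\log(1/q(b_j))\le h_j+\log r$. Now apply both theorems with $\epsilon/3$ in place of $\epsilon$, using Theorem \ref{thm:upper} conditionally on the signal and the prior.
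\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
The objective of \eqref{P:hankel} is $R_0-\varphi$, where $R_0(z)=\|\mathcal H(z)\|_*$ is even and $\varphi$ is a real linear functional determined by $\phi$. Suppose the program recovers both $x$ and $-x$ from the same $\Omega$ and $\phi$. For every nonzero $g$ vanishing on $\Omega$, we then have
$$R_0(x+g)-R_0(x)>\varphi(g),\qquad R_0(-x-g)-R_0(-x)>-\varphi(g).$$
Adding these shows that $R_0$ recovers $x$. But $R_0$ uses no prior, and without a prior $h_j=\log n$. By Theorem \ref{thm:lower}, this event has probability $o(1)$. The events of recovering $x$ and of recovering $-x$ are equally likely, so each has probability at most $\frac12+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
1) Let $\eta=\epsilon/20$. If $\gamma<\eta\log n$, take $q$ uniform and apply Theorem \ref{thm:upper} with $\eta$ in place of $\epsilon$. Otherwise let $\mathcal L$ be the set of bins containing some $f\in\Gamma$ with $|\hat\phi(f)|\ge1-\eta$. Take $q$ uniform on $\mathcal L$, or on all bins if $\mathcal L$ is empty.

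Condition on a signal with generic frequencies. For each $f$,
$$\PP\big(|\hat\phi(f)-\hat x(f)|>v\big)=e^{-\gamma v^2}.$$
The largest point of $\Gamma$ not exceeding $f_j$ lies in bin $b_j$, and $|\hat x|=1-o(1)$ there by \eqref{eq:abel}. Hence all $b_j$ belong to $\mathcal L$, except with probability $re^{-\eta^2\gamma/4}=o(1)$. At most $4\rho^2$ bins come within $\rho/n$ of a true frequency, and $|\hat x|=o(1)$ on all other bins. Thus
$$\E|\mathcal L|\le4\rho^2+n\rho^2e^{-(1-4\eta)\gamma}.$$
By Markov's inequality, with probability $1-o(1)$,
$$\log|\mathcal L|\le\big(\log n-(1-4\eta)\gamma\big)_++C\log\rho .$$
The first term is at most $(\log n-\gamma)_++4\eta\log n$, and it vanishes if $\gamma\ge(1+\epsilon)\log n$. Theorem \ref{thm:upper}, with $\eta$ in place of $\epsilon$, gives both claims.

2) We may assume $\gamma<\log n$. Let $\phi_j=w_ja_{f_j}+\sigma\xi$ be the reference with the other sinusoids subtracted. By independence, $e^{-h_j}=\PP(b_j\mid\phi_j)$. Let $\Lambda_j$ be the likelihood ratio of $\phi_j$, given $(f_j,w_j)$, against pure noise. Then $\log\Lambda_j$ is Gaussian with mean $\gamma$ and variance $2\gamma$.

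Changing measure by $1/\Lambda_j$ makes $\phi_j$ independent of the uniform bin $b_j$. Hence $\E[ne^{-h_j}/\Lambda_j]=1$. By Markov's inequality and the Gaussian tail bound, except with probability $2\rho^{-2}$,
$$h_j\ge\log n-\gamma-\sqrt{8\gamma\log\rho}-2\log\rho=\log n-\gamma-o(\log n).$$
So $\sum_jh_j\ge m^\star-o(r\log n)$ with probability $1-o(1)$. Theorem \ref{thm:lower}, with $\epsilon/2$ in place of $\epsilon$, completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ZLC} X.~Zhang, Y.~Liu, and W.~Cui, ``Spectrally sparse signal recovery via Hankel matrix completion with prior information,'' arXiv:2008.01905, 2020.
\bibitem{CC} Y.~Chen and Y.~Chi, ``Robust spectral compressed sensing via structured matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{YKJL} J.~C. Ye, J.~M. Kim, K.~H. Jin, and K.~Lee, ``Compressive sampling using annihilating filter-based low-rank interpolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
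\bibitem{TBSR} G.~Tang, B.~N. Bhaskar, P.~Shah, and B.~Recht, ``Compressed sensing off the grid,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{WCXY} X.~Wu, J.-F. Cai, Z.~Xu, and Z.~Yang, ``Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity,'' arXiv:2610.18032, 2026.
\bibitem{MCKX} K.~V. Mishra, M.~Cho, A.~Kruger, and W.~Xu, ``Spectral super-resolution with prior knowledge,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\bibitem{YX} Z.~Yang and L.~Xie, ``Enhancing sparsity and resolution via reweighted atomic norm minimization,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
\bibitem{MDR} J.~F.~C. Mota, N.~Deligiannis, and M.~R.~D. Rodrigues, ``Compressed sensing with prior information: Optimal strategies, geometry, and bounds,'' arXiv:1408.5250, 2014.
\bibitem{MP} S.~Misra and P.~A. Parrilo, ``Weighted $\ell_1$-minimization for generalized non-uniform sparse model,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
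\bibitem{DJRV} M.~D\'iaz, M.~Junca, F.~Rinc\'on, and M.~Velasco, ``Compressed sensing of data with a known distribution,'' arXiv:1603.05533, 2016.
\bibitem{CM} M.~Celentano and A.~Montanari, ``Fundamental barriers to high-dimensional regression with convex penalties,'' arXiv:1903.10603, 2019.
\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter, ``A theory of optimal convex regularization for low-dimensional recovery,'' arXiv:2112.03540, 2021.
\bibitem{Gross} D.~Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{Rudin} W.~Rudin, ``Trigonometric series with gaps,'' \emph{J. Math. Mech.}, vol.~9, 1960.
\bibitem{Gal} P.~X. Gallagher, ``The large sieve,'' \emph{Mathematika}, vol.~14, 1967.
\bibitem{HV} T.~S. Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
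\bibitem{DFM} M.~E. Dyer, Z.~F\"uredi, and C.~McDiarmid, ``Volumes spanned by random points in the hypercube,'' \emph{Random Structures Algorithms}, vol.~3, 1992.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\end{thebibliography}
\end{document}
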